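# Worst-case limits of superset selection for learning Boolean networks from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract** Top-down search learns the $k$ parents of a gene in two stages. It first selects a larger set of genes, a cover, that fits the data, and then searches inside it. We study how large covers must be before they become easier to find than the parents themselves. We consider worst-case noisy data with $m$ measurements, $n$ candidate regulators and a separate list of $n$ targets, and we ignore factors polynomial in $m$. For fixed $k$ and $\alpha<1/(k+1)$, finding covers of size $m^\alpha$ that fit as well as the best $k$ parents has the same randomized time exponent as finding those parents exactly. Conversely, for every fixed $k$, every positive integer $d$ and every $\alpha>1/(d+1)$, such covers can be found in time $n^{d+1-\varepsilon}m^{O(1)}$ for some $\varepsilon>0$. Neither result needs a complexity assumption. Under the Orthogonal Vectors conjecture for every fixed number of sets, the integer part of the optimal exponent of $n$ is therefore exactly $\min\{k+1,\lfloor1/\alpha\rfloor\}$ whenever $0<\alpha<1$ and $1/\alpha$ is not an integer.

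**Keywords** Boolean network · Superset selection · Best-fit extension · Hardness of approximation · Orthogonal vectors

## 1. Introduction

A Boolean network explains each gene by a rule with at most $k$ inputs. When the measurements are noisy, one looks for the inputs and the rule that make the fewest errors (Boros et al., 1998). For fixed $k$, exhaustive search does this for all genes in time $O(mn^{k+1})$ (Lähdesmäki et al., 2003). Nam, Seo and Kim (2006) exploited the fact that adding inputs never worsens the fit. Their top-down search algorithm (TDSA) samples covers of about $\log m$ genes until one fits, and then looks for the parents inside it. On random data they obtain a gain of $(\log m)^{k-1}$.

Nearly all of the work in TDSA goes into finding the cover. One might hope to improve it greatly by choosing covers from the data, or by allowing larger ones. Without noise, finding a cover is a set cover problem, and the greedy algorithm returns $O(k\log m)$ genes in time linear in $n$ per target (see Akutsu et al., 2003). Hardness results for parameterized set cover now reach nearly logarithmic ratios (Karthik et al., 2019; Guruswami and Ren, 2026; Lin and Zheng, 2026), and results of this kind transfer to learning (Koch et al., 2023). Because of the greedy algorithm, they cannot exclude covers larger than $O(k\log m)$. For noisy data we know of no earlier hardness result for covers of size $m^{\Omega(1)}$. Nor do we know of an algorithm, with exponent independent of $k$, that guarantees covers of size $m^{1-\Omega(1)}$.

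We give both, and they meet at the sizes $m^{1/2},m^{1/3},\ldots,m^{1/(k+1)}$. In particular, on worst-case data the first stage of top-down search has the same exponent as the entire learning problem. This holds however the covers are chosen, and even for covers exponentially larger than those of TDSA. It does not exclude gains polynomial in $m$, and it does not concern uniformly random data, for which smaller exponents are known (Valiant, 2015).

Three earlier ideas enter the proofs. Marx (2013) created approximation gaps by restricting a candidate solution to hashed subsets, and Guruswami et al. (2026) obtained polynomial gaps for depth-four monotone circuits in this way. Our masks have a similar role. Since our objective is a sum, we must also cancel the masks that retain too many genes, and do so cheaply enough to reach the exponent $1/(k+1)$. Our algorithm trades recursion depth for solution size, as does the recursive greedy method of Charikar et al. (1999). Its last level uses the approximate inner product search of Chen (2020).

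Section 2 states the problem and the results. Section 3 constructs the hard data sets, and Section 4 describes and analyzes the algorithm. The supporting lemmas are proved in the Appendix.

## 2. Covers for noisy data

### 2.1. Towers and the best-fit problem

The data consist of $m$ *examples*. There are at most $n$ *regulators* $v$, with profiles $x_v\in\{0,1\}^m$, and at most $n$ *targets* $y\in\{0,1\}^m$. Only regulators may be parents. This describes input and output states of a network, as well as the prediction of genes from a list of transcription factors in Section 5 of Nam et al. (2006). We assume $m,n\ge2$, take logarithms to base 2, and write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

A set $S$ of regulators groups the examples into *towers*, according to their values on $S$. Fix a target $y$. For a set $C$ of examples, let $\mathrm{err}(C)$ be the smaller of the numbers of outputs 0 and outputs 1 in $C$. Put

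$$\mathrm{err}_y(S)=\sum_{C\text{ a tower of }S}\mathrm{err}(C),\qquad \mathrm{opt}_k(y)=\min_{|P|\le k}\mathrm{err}_y(P).$$

Thus $\mathrm{err}_y(S)/m$ is the inconsistency ratio of Nam et al. It is also the error $g_3$ of an approximate functional dependency (Kivinen and Mannila, 1995).

We call $S$ a *cover* for $y$ if $\mathrm{err}_y(S)\le\mathrm{opt}_k(y)$. Every superset of an optimal parent set is a cover, but a cover need not contain any good parent set.

### 2.2. Time complexities

The *exponent* of a problem is the infimum of all $c$ for which a randomized algorithm solves it in time $n^cm^{O(1)}$ with probability at least $2/3$. We compare two exponents:

- $\beta_k$ is the exponent of finding an optimal set of at most $k$ parents for every target.
- $\tau_k(\alpha)$ is the exponent of finding a cover of size at most $\max\{k,m^\alpha\}$ for every target.

Clearly $1\le\tau_k(\alpha)\le\beta_k\le k+1$. When $m$ is bounded there are only boundedly many distinct profiles, so we may always assume that $m$ is large. In particular, $\tau_k(\alpha)$ is nondecreasing in $k$.

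**Theorem 1.** *If $k\ge1$ and $0<\alpha<1/(k+1)$, then $\tau_k(\alpha)=\beta_k$. This remains true if a cover may make $\mathrm{opt}_k(y)+m^\alpha$ errors and if, for any fixed $\eta>0$, all targets are promised to satisfy $\mathrm{opt}_k(y)\le\eta m$.*

**Theorem 2.** *Let $k$ and $d$ be positive integers.*

*(i) Covers of size $O\big(d(3k)^{d+1}m^{1/(d+1)}\log^2m\big)$ can be found for all targets deterministically in time $n^{d+1}((3k)^dm)^{O(1)}$. The implied constants are absolute.*

*(ii) If $\alpha>1/(d+1)$, there is an $\varepsilon=\varepsilon(d,\alpha)>0$ such that, for every fixed $k$, covers of size at most $\max\{k,m^\alpha\}$ can be found for all targets deterministically in time $n^{d+1-\varepsilon}m^{O(1)}$.*

In the $j$-Orthogonal Vectors problem ($j$-OV), we are given $j$ sets of $n$ vectors in $\{0,1\}^D$. We ask whether one vector can be chosen from each set so that their coordinatewise product is zero. The *$j$-OV conjecture* says that no randomized algorithm decides this in time $n^{j-\varepsilon}D^{O(1)}$ for any $\varepsilon>0$ (see Vassilevska Williams, 2018). Several hypotheses, including the Strong Exponential Time Hypothesis, have recently been reported refuted (see Bringmann and Gorbachev, 2026, Section 1.3). To our knowledge the $j$-OV conjecture remains open. We use it only in the following statement.

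**Corollary.** *Assume the $j$-OV conjecture for $2\le j\le k+1$. If $0<\alpha<1$ and $1/\alpha$ is not an integer, then*

$$\lfloor\tau_k(\alpha)\rfloor=\min\{k+1,\lfloor1/\alpha\rfloor\}.$$

For example, with three parents the conjecture gives exponent 4 for covers of size $m^{0.24}$. Unconditionally, the exponent is below 4 for size $m^{0.26}$ and below 2 for size $m^{0.51}$.

## 3. Description of the hard data sets

We start from a problem that includes both best-fit learning and orthogonal vectors. A *cost table* consists of:

- disjoint sets $V_1,\ldots,V_k$ of size at most $n$, with union $V$;
- subsets $X_1,\ldots,X_D$ of $V$, where $D\ge1$;
- bits $c_y(1),\ldots,c_y(D)$ for each of at most $n$ indices $y$.

A *transversal* is a set $J$ with exactly one element from each $V_i$. Its cost for $y$ is

$$\mathrm{cost}_y(J)=\sum_{u:\,J\subseteq X_u}c_y(u).$$

Given an integer $0\le e\le D$, call $J$ *good* for $y$ if its cost is at most $e$. We build data in which every small cover for $y$ contains a good transversal, provided that one exists.

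### 3.1. Construction

Fix $\alpha<1/(k+1)$, $0<\eta<1$, and $\delta>0$ with $k+1+2\delta<1/\alpha$. Put $W=D+1$, $N=kn$ and $h=\lceil(W\log N)^c\rceil$, where $c$ is a sufficiently large constant.

The regulators are the elements of $V$, and the targets are the indices $y$. Examples are created two at a time. A *pair with support $K$* consists of two examples in which exactly the regulators in $K$ have value 1. For a given target, the pair has *weight* $1$, $0$ or $-1$ if its outputs are $(0,0)$, $(0,1)$ or $(1,1)$, respectively.

(a) Mask selection: By Lemma 1 in the Appendix, sample a list of *light* masks and a list of *heavy* masks. Each mask is a subset of $V$, and there are at most $h^{k+1+\delta}$ masks in all. For $J\subseteq S$, let $L(S,J)$ and $H(S,J)$ count the light and heavy masks $K$ with $K\cap S=J$. For some $g\ge h$, with probability at least $0.99$,

$$L(J,J)-H(J,J)\ge2g\qquad\text{whenever }|J|=k,\tag{1}$$

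$$\sum_{J\subseteq S,\ |J|>k}\big(W\,L(S,J)-H(S,J)\big)_+\le g\qquad\text{whenever }|S|\le h.\tag{2}$$

(b) Light masks: For each light mask $K$, create

- $e+1$ pairs with support $K$ and weight $-1$;
- for each $i\le k$, $e+1$ pairs with support $K\setminus V_i$ and weight $1$;
- for each $u\le D$, one pair with support $K\cap X_u$ and weight $c_y(u)$.

(c) Heavy masks: For each heavy mask $K$, create one pair with support $K$ and weight $1$.

(d) Padding: Add pairs with empty support and weight $1$ until there are $m=2\lfloor h^{1/\alpha}/2\rfloor$ examples.

The supports do not depend on $y$, so all targets share the same regulator profiles. Steps (b) and (c) create at most $2(k+2)Wh^{k+1+\delta}$ examples, which is at most $\eta m$ when $c$ is large. All other examples have output 0, so $\mathrm{opt}_k(y)\le\eta m$. We also have $\max\{k,m^\alpha\}\le h$ and $m=(W\log N)^{O(1)}$. The construction takes time $n(W\log N)^{O(1)}$.

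### 3.2. Analysis

Assume (1) and (2), and fix $y$. Let $E$ be its number of outputs 1. Index the towers of $S$ by the subsets $J\subseteq S$, and let $w(S,J)$ be the total weight of the pairs whose support meets $S$ in $J$. In that tower, the number of outputs 0 minus the number of outputs 1 is $2w(S,J)$. Hence

$$\mathrm{err}_y(S)=E-2\sum_{J\subseteq S}w(S,J)_-.\tag{3}$$

Suppose first that $J$ is a good transversal. A light mask containing $J$ contributes $-(e+1)+\mathrm{cost}_y(J)\le-1$ to $w(J,J)$. A heavy mask containing $J$ contributes 1, and nothing else contributes. By (1) and (3),

$$\mathrm{opt}_k(y)\le E-4g.\tag{4}$$

Now let $|S|\le h$, and suppose that $S$ contains no good transversal. Take a light mask $K$ and put $J=K\cap S$. All its pairs of negative weight lie in tower $J$. If $|J|\le k$, there are two cases.

- $J$ misses some $V_i$. Then the $e+1$ pairs with support $K\setminus V_i$ also lie in tower $J$.
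- $J$ is a transversal. Then the pairs with support $K\cap X_u$ for which $J\subseteq X_u$ lie in tower $J$. Their total weight is $\mathrm{cost}_y(J)\ge e+1$.

In both cases the negative weight is cancelled by pairs from the same mask. Thus $w(S,J)\ge0$ for $|J|\le k$. For $|J|>k$ we have $w(S,J)\ge H(S,J)-W\,L(S,J)$. By (2) and (3),

$$\mathrm{err}_y(S)\ge E-2g.\tag{5}$$

Since $2g>h\ge m^\alpha$, inequalities (4) and (5) give the required property.

**Proposition.** *Suppose that (1) and (2) hold and that $y$ has a good transversal. Then every $S$ with $|S|\le h$ and $\mathrm{err}_y(S)\le\mathrm{opt}_k(y)+m^\alpha$ contains one.*

### 3.3. Application to best-fit learning and orthogonal vectors

**Proof of Theorem 1:** Optimal parent sets are covers, so only a reduction from best-fit learning is needed. Take data with $m_0$ examples, and let $V_1,\ldots,V_k$ be copies of its regulator set. Fix a rule $f:\{0,1\}^k\to\{0,1\}$. For each example $r$ and each $\pi\in\{0,1\}^k$, put

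$$X_{r,\pi}=\bigcup_i\{v\in V_i:x_v(r)=\pi_i\},\qquad c_y(r,\pi)=\mathbf 1[f(\pi)\ne y(r)].$$

This is a cost table with $D=2^km_0$. The cost of a transversal is the number of errors that $f$ makes with those inputs.

Sample the masks once. For every $f$ and every $0\le e\le m_0$, construct the data of Section 3.1 and run the cover algorithm $O(\log m_0)$ times. For each target, inspect all transversals inside the returned sets of size at most $h$, and keep the one that fits the original data best.

With probability at least $2/3$, the masks satisfy (1) and (2) and some run succeeds for every $(f,e)$. The Proposition, applied to an optimal rule and its number of errors, then shows that every target receives an optimal parent set. There are at most $kn$ new regulators. The new number of examples, the number of runs and the inspection cost per target are all $(m_0\log n)^{O(1)}$. Hence the exponent is preserved. The argument already allows the extra errors and the noise promise in the theorem. □

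For $(k+1)$-OV, let $V_1,\ldots,V_k$ be the first $k$ sets of vectors, and let $X_u$ consist of those vectors with a 1 in coordinate $u$. Let the vectors of the last set be the $c_y$, and take $e=0$. Good transversals correspond exactly to solutions. The same reduction shows that the $(k+1)$-OV conjecture implies

$$\tau_k(\alpha)=k+1\qquad\text{for }0<\alpha<1/(k+1).\tag{6}$$

## 4. Description of the cover search algorithm

Call two examples *twins* if all regulators agree on them. For every two non-twins, store a regulator that separates them. This takes time $O(nm^2)$, once for all targets. Any nonempty set $X$ of examples can then be *resolved*, that is, split into classes of twins, using at most $|X|-1$ stored regulators.

Fix a target. Deleting two twins with opposite outputs lowers $\mathrm{err}_y(S)$ by one for every $S$. We may therefore assume that twins have equal outputs. We keep $m$ as an upper bound on the number of examples.

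A *layout* $Q$ is a family of disjoint nonempty sets of examples, called *cells*. It need not contain every example. Write $\|Q\|=\sum_{C\in Q}|C|$ and $\mathrm{err}(Q)=\sum_{C\in Q}\mathrm{err}(C)$. Let $Q\vee S$ be the layout obtained by splitting each cell into the towers of $S$, and put

$$\mathrm{gain}(Q,S)=\mathrm{err}(Q)-\mathrm{err}(Q\vee S),\qquad G(Q)=\max_{|P|\le k}\mathrm{gain}(Q,P).$$

We use the same notation for a single cell or a single regulator. Gains are nonnegative and add over cells.

A *$(u,s,\lambda)$-improver*, where $0<\lambda\le1$, is a procedure that takes a layout with $\|Q\|\le u$ and returns at most $s$ regulators with gain at least $\lambda G(Q)$. Resolving every cell is a $(t,t,1)$-improver for any integer $t\ge1$.

### 4.1. Algorithm

Let $\sigma(C)$ be the number of outputs 0 in $C$ minus the number of outputs 1. Let $C_v$ be the smaller of the two parts into which $v$ splits $C$. It may be empty, and in a tie we take the part with $x_v=1$. We say that $v$ *strips* $C$ if

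$$\sigma(C)\ne0\qquad\text{and}\qquad\frac1k\le\frac{\sigma(C_v)}{\sigma(C)}\le\frac32.$$

Stripping matters because several regulators can together remove enough of a cell's majority to reverse it, although none gains anything alone.

Fix an integer $1\le t\le m$. Given a $(u,s,\lambda)$-improver, steps (a)–(c) define a new improver for layouts with $\|Q\|\le tu$.

(a) Balanced splits: While some $v$ has $\sum_C|C_v|>\|Q\|/(2t)$, split every cell by $v$.

(b) Stripping: While some $v$ strips cells of total size greater than $\|Q\|/(2t)$, split those cells, and only those, by $v$.

(c) Descent: Let $Q'$ be the resulting layout and $S_0$ the set of regulators used so far. For each regulator $v$, form a layout $Z_v$ from the nonempty sets $C_v$ with $C\in Q'$, together with the sets $C\setminus C_v$ for the cells that $v$ strips. Apply the given improver to $Z_v$, obtaining $S_v$. Return the candidate $S_0\cup\{v\}\cup S_v$ with the largest gain on $Q$.

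We nest this construction until we have an improver for layouts of size $m$. If its gain factor is $\lambda^*$, we finish as follows.

(d) Repetition: Start with $S=\emptyset$. Apply the improver to the towers of $S$ and add its output to $S$. Do this $\lceil(\ln m)/\lambda^*\rceil$ times.

### 4.2. Analysis

By Lemma 2, $|S_0|=O(kt\log m)$, and $\|Z_v\|\le\|Q\|/t\le u$ for every $v$. Thus the calls in (c) are valid.

Suppose that $G(Q)>0$. Let $P$ attain it, and put $g_0=\mathrm{err}(Q)-\mathrm{err}(Q')$. Since $Q'\vee P$ refines $Q\vee P$,

$$G(Q)\le g_0+\mathrm{gain}(Q',P).$$

By Lemma 3, some $v\in P$ satisfies

$$\mathrm{gain}(Q',v)+G(Z_v)\ge\frac{\mathrm{gain}(Q',P)}{3k}.$$

Now $Q\vee S_0$ refines $Q'$, and $Z_v$ is a subfamily of $Q'\vee v$. The candidate for this $v$ therefore has gain at least

$$g_0+\mathrm{gain}(Q',v)+\lambda G(Z_v)\ge\frac{\lambda}{3k}G(Q).$$

So one level of the construction changes the parameters by

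$$(u,s,\lambda)\longmapsto\Big(tu,\ s+O(kt\log m),\ \frac{\lambda}{3k}\Big).\tag{7}$$

It makes at most $n$ calls, none depending on the result of another, and uses $n(km)^{O(1)}$ further time.

In (d), the towers $Q$ of $S$ satisfy $G(Q)\ge\mathrm{err}_y(S)-\mathrm{opt}_k(y)$. Each round thus multiplies a positive excess error by at most $1-\lambda^*$. The excess is an integer and starts at no more than $m/2$. Hence the final $S$ is a cover.

**Proof of Theorem 2(i):** Take $t=\lceil m^{1/(d+1)}\rceil$ and apply (7) $d$ times to the $(t,t,1)$-improver. This gives a $(t^{d+1},O(dkt\log m),(3k)^{-d})$-improver, whose recursion has at most $n^d$ leaves. Running (d) for every target gives the stated size and time. □

### 4.3. Acceleration of the last level

To bring the exponent below $d+1$, we must avoid trying every regulator at the last level. Fix $k$ and $\delta>0$, and put

$$A=\lceil m^\delta\rceil,\qquad q=\lceil1/\delta\rceil+2.$$

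Assume that $m$ is large enough that $A\ge k2^{q+1}$. A *score* is a function of a regulator of the form

$$F(v)=\sum_{r,r_1,\ldots,r_q}\omega(r,r_1,\ldots,r_q)\prod_{i=1}^q\mathbf 1[x_v(r)\ne x_v(r_i)].\tag{8}$$

Here the indices range over examples, and each coefficient is either zero or in $[1/(2m^{q+1}),1]$. A *query* specifies a score and returns a regulator whose score is at least $1/A$ times the maximum.

For an example $r$ of the current layout, let $\phi_v(r)$ be the fraction of its cell on which $x_v$ differs from $x_v(r)$. For a cell $C$,

$$\phi_v(r)\ge\tfrac12\quad(r\in C_v),\qquad\phi_v(r)=|C_v|/|C|\quad(r\in C\setminus C_v).\tag{9}$$

The following improver handles layouts $Q$ with $\|Q\|\le t^2$.

(a′) Approximate balanced splits: Query the score $\sum_r\phi_v(r)$, which has the form (8) with $r_1=\cdots=r_q$. If the answer $v$ has $\sum_C|C_v|>t$, split every cell by $v$ and repeat.

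An example lies on the smaller side at most $\log m$ times, so there are at most $t\log m$ splits. The score lies between $\sum_C|C_v|$ and twice that sum. At termination, therefore,

$$\sum_C|C_v|\le B:=2At\qquad\text{for every }v.\tag{10}$$

Further splitting preserves (10).

(b′) Local moves: Put $s=16k2^qAB(1+\ln2m)^2$. Compute the list of Lemma 4 for the current layout. Among its sets of size at most $s$ and positive gain, choose one with the largest gain per regulator, and split all cells by it. Repeat until no such set is listed or the sizes of the chosen sets add up to at least $s$.

The improver returns all regulators used. Suppose that their total gain were less than $G(Q)/2$. Then every intermediate layout $Q''$ would have $G(Q'')>G(Q)/2$. By Lemma 4, a move with gain at least $G(Q)/(2s)$ per regulator would always be available. The sizes would then add up to at least $s$, giving gain at least $G(Q)/2$, a contradiction.

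We thus have a $(t^2,O(tA^2\log^2m),1/2)$-improver. It makes $m^{O(1)}$ queries and uses $m^{O(1)}$ other operations.

**Proof of Theorem 2(ii):** Choose $\delta>0$ with $2\delta<\alpha-1/(d+1)$, and take $t=\lceil m^{1/(d+1)}\rceil$. Apply (7) $d-1$ times to the improver above, and run (d). The covers have size $O(m^{1/(d+1)+2\delta}\log^3m)$, which is at most $m^\alpha$ for large $m$.

Over all targets, one round of (d) makes at most $n^d$ calls to the last level, none depending on another. Run these calls side by side and collect their queries in $m^{O(1)}$ batches of size at most $n^d$. By Lemma 5, each batch takes time $n^{d+1-\varepsilon}m^{O(1)}$, where $\varepsilon$ depends only on $\delta$. All other work takes time $n^dm^{O(1)}$. □

**Proof of the Corollary:** Put $j=\lfloor1/\alpha\rfloor$, so that $1/(j+1)<\alpha<1/j$. Theorem 2(ii) gives $\tau_k(\alpha)<j+1$, and we always have $1\le\tau_k(\alpha)\le k+1$. If $j\ge2$, apply (6) with $k'=\min\{k,j-1\}$ parents. This gives $\tau_k(\alpha)\ge\tau_{k'}(\alpha)=\min\{k+1,j\}$. □

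## 5. Conclusion

On worst-case noisy data, selecting covers of size $m^\alpha$ with $\alpha<1/(k+1)$ has the same exponent as learning the best $k$ parents. Under the Orthogonal Vectors conjectures this range is the best possible, apart from its endpoint. The exponent then falls below $d+1$ as $\alpha$ passes $1/(d+1)$, for each $d\le k$. Noise is responsible for this behavior, since noise-free data admit logarithmic covers that are found greedily.

We have not determined the fractional part of the exponent when $\alpha>1/(k+1)$, or its value at the thresholds. The lower bound also uses separate lists of regulators and targets. We make no claim for the variant in which the output profile of each target is available as an input to the others.

## Appendix: Probabilistic and combinatorial lemmas

*Lemma 1.* Fix $k\ge1$ and $\delta>0$. There is a constant $c$ with the following property. Let $|V|\le N$, let $N,W\ge2$, and let $h\ge(W\log N)^c$, where $N,W,h$ are integers. In time $Nh^{O(1)}$ one can sample at most $h^{k+1+\delta}$ light and heavy masks that, with probability at least $0.99$, satisfy (1) and (2) for some $g\ge h$.

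**Proof:** A random set of density $p$ contains each element of $V$ independently with probability $p$. Let $c_0$ be a large constant depending on $k$ and $\delta$, and put

$$\theta=\frac{\delta}{2k},\qquad T=\Big\lceil\frac{k(1+\theta)+1}{\theta}\Big\rceil,\qquad M=64W,\qquad\rho=\frac1{2TM}.$$

We first handle sets of size at most $T$; note that $T>k$. Put $b_H=\lceil c_0\rho^{-T}\log N\rceil$ and $b_L=8M^kb_H$. Sample $b_L$ *inner light* sets of density $\rho$ and $b_H$ *inner heavy* sets of density $M\rho$. Let $L_0(S,J)$ and $H_0(S,J)$ be the corresponding counts.

If $|S|\le T$, a random set of density $p'\le1/(2T)$ meets $S$ in a given $J\subseteq S$ with probability between $(p')^{|J|}/2$ and $(p')^{|J|}$. Every such count therefore has mean at least $(c_0/2)\log N$. There are at most $(2N+1)^T$ pairs $(S,J)$. By the Chernoff bound, with probability at least $0.999$ all these counts are within a factor of two of their means. In that event, for $|J|=k$,

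$$L_0(J,J)-H_0(J,J)\ge\tfrac12b_L\rho^k-2b_H(M\rho)^k=\tfrac14b_L\rho^k.\tag{11}$$

For $J\subseteq S$ with $|J|>k$ and $|S|\le T$,

$$H_0(S,J)\ge\tfrac14b_H(M\rho)^{|J|}\ge2Wb_L\rho^{|J|}\ge W\,L_0(S,J).\tag{12}$$

Next put

$$p=h^{-1-\theta},\qquad b=\lceil c_0h\log N\rceil,\qquad b_O=\lceil16Wb(p\rho)^{-k}\rceil,\qquad g=Wb_Lb\ge h.$$

Sample $b_O$ *outer* sets of density $p$. The light masks are the intersections of an outer set with an inner light set, counted with multiplicity. The heavy masks are defined in the same way from the inner heavy sets. For large $c$, the number of masks is

$$b_O(b_L+b_H)\le h^{k+1+\delta/2}(W\log N)^{O(1)}\le h^{k+1+\delta}.$$

By the Chernoff bound, with probability at least $0.999$ every $k$-set lies in at least $b_Op^k/2$ outer sets. Multiplying by (11) gives $L(J,J)-H(J,J)\ge b_Ob_L(p\rho)^k/8\ge2g$. This is (1).

Fix $S$ with $|S|\le h$. Call an outer set $O$ *overloaded* if $|O\cap S|>T$. This has probability at most $(hp)^T\le p^k/h$. The expected number of overloaded sets is at most $17Wb\rho^{-k}/h$, which is at most $b/6$ for large $c$. The probability that $b$ or more are overloaded is then at most $2^{-b}$. There are at most $(N+1)^h$ choices of $S$. Hence, with probability at least $0.999$, each of them has fewer than $b$ overloaded sets.

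If $O$ is not overloaded, apply (12) to $O\cap S$. It shows that the masks from $O$ contribute at most zero to $W\,L(S,J)-H(S,J)$ for every $J$ with $|J|>k$. The overloaded sets give at most $bb_L$ light masks, each counted for just one $J$. The sum in (2) is therefore at most $Wbb_L=g$. □

*Lemma 2.* Steps (a) and (b) of Section 4.1 stop after $O(kt\log m)$ iterations. Afterwards, $\|Z_v\|\le\|Q\|/t$ for every $v$.

**Proof:** In (a), each example lies on the smaller side of a split at most $\log m$ times. So there are at most $2t\log m$ iterations.

For (b), assign to each cell the integer $|C|\,|\sigma(C)|\le m^2$. Suppose that $v$ strips $C$. The value of $C_v$ is at most $3/4$ times that of $C$. The value of $C\setminus C_v$ is at most $\max\{1/2,1-1/k\}$ times that of $C$. A cell of value zero is never stripped. Each example therefore takes part in $O(k\log m)$ such splits, and there are $O(kt\log m)$ iterations.

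Refining a layout cannot increase $\sum_C|C_v|$. Thus both stopping conditions hold for $Q'$, and adding them bounds $\|Z_v\|$. □

*Lemma 3.* Let $Q'$ be any layout, define $Z_v$ as in step (c), and let $|P|\le k$. Then

$$\mathrm{gain}(Q',P)\le3\sum_{v\in P}\big(\mathrm{gain}(Q',v)+\mathrm{gain}(Z_v,P)\big).$$

**Proof:** Both sides add over the cells of $Q'$, so fix one cell $C$. If some $v\in P$ strips $C$, the claim follows from

$$\mathrm{gain}(C,P)=\mathrm{gain}(C,v)+\mathrm{gain}(C_v,P)+\mathrm{gain}(C\setminus C_v,P).$$

Suppose that no $v\in P$ strips $C$. By symmetry, assume $b=\sigma(C)\ge0$. Since $\mathrm{err}(C)=(|C|-|\sigma(C)|)/2$, the gain of any partition of $C$ is the sum of $\sigma(C')_-$ over its parts $C'$.

For $v\in P$, put $z_v=\sigma(C_v)$. Let $\nu_v$ be the sum of $\sigma(C')_-$ over the towers $C'$ of $P$ inside $C_v$. Then

$$\mathrm{gain}(C,v)=(z_v)_-+(z_v-b)_+,\qquad\mathrm{gain}(C_v,P)=\nu_v-(z_v)_-.$$

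So $C$ contributes $\nu_v+(z_v-b)_+$ to the term for $v$ in the lemma.

The remainder $C_0=C\setminus\bigcup_{v\in P}C_v$ is a single tower or is empty. The towers inside $C_v$ with positive $\sigma$ have total $z_v+\nu_v$. Hence

$$\sigma(C_0)\ge b-\sum_{v\in P}(z_v+\nu_v).$$

As $v$ does not strip $C$, either $z_v\le b/k$ or $z_v>3b/2$. In both cases $z_v\le b/k+3(z_v-b)_+$. It follows that

$$\mathrm{gain}(C,P)\le\sum_{v\in P}\nu_v+\sigma(C_0)_-\le\sum_{v\in P}\big(2\nu_v+3(z_v-b)_+\big).\qquad\square$$

*Lemma 4.* Use the notation of Section 4.3, and let $Q$ be a layout satisfying (10). With $m^{O(1)}$ queries and other operations, one can compute a list of regulator sets with the following property. If $G(Q)>0$, the list contains a set $R$ with $1\le|R|\le s$ and $\mathrm{gain}(Q,R)\ge|R|\,G(Q)/s$.

**Proof:** We run the following process once for each integer $g$ with $1\le g\le m$. The layout does not change during the process.

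For each cell $C$ and each output value $\ell\in\{0,1\}$, create a *task*. It holds a set $Y$, initially the examples of $C$ with output $\ell$, and a set $R$ of regulators, initially empty. Its *demand* is

$$\mu=|Y|-\mathrm{err}(C)+g,$$

which starts between $g$ and $2m$.

We ensure that $R$ separates every example removed from $Y$ from all its non-twins in $C$. Predicting $\ell$ on the towers of the removed examples, and $1-\ell$ elsewhere in $C$, then makes at most $|Y|$ errors. Therefore

$$\mathrm{gain}(C,R)\ge g-\mu.\tag{13}$$

While all demands exceed $g/2$, query the score

$$F(v)=\sum_{\text{tasks}}\frac1\mu\sum_{r\in Y}\phi_v(r)^q,$$

and let $w$ be the answer. An *option* for a task in cell $C$ is either $X=C_w$, if this is nonempty, or $X=C$, if $|C|\le AB$. Its *rate* is $|Y\cap X|/(\mu|X|)$. If no option has positive rate, abandon this value of $g$.

Otherwise take an option of largest rate among all tasks. Add to its task's set $R$ the regulator $w$ and at most $|X|-1$ regulators that resolve $X$. Remove the examples of $X$ from its set $Y$. This preserves the separation property and can happen at most $m$ times in all. As soon as a task has $\mu\le g/2$, put its set $R$ on the list and end the process.

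To analyze it, let $P$ attain $G(Q)>0$, and let $N_g$ count the cells with $\mathrm{gain}(C,P)\ge g$. Since $\sum_{g=1}^mN_g=G(Q)$, some $g$ satisfies

$$gN_g\ge\frac{G(Q)}{1+\ln m}.\tag{14}$$

Fix this $g$. In each of these $N_g$ cells, let $\ell$ be a minority output of $C_0=C\setminus\bigcup_{v\in P}C_v$. As $C_0$ is a tower of $P$ or is empty, at most $\mathrm{err}(C)-g$ of its examples have output $\ell$. The corresponding task therefore satisfies $\sum_{v\in P}|Y\cap C_v|\ge\mu$ at all times. By (9), some $v\in P$ has $F(v)\ge N_g/(k2^q)$, and so

$$F(w)\ge\frac{N_g}{k2^qA}.\tag{15}$$

On the other hand, (9) bounds the contribution of a task to $F(w)$ by

$$\frac{|Y\cap C_w|}{\mu}+\frac{|Y|}{\mu}\Big(\frac{|C_w|}{|C|}\Big)^q.$$

Let $\kappa$ be the largest rate, or zero if there are no options. The first term is at most $\kappa|C_w|$. The second is also at most $\kappa|C_w|$ if $|C|\le AB$, and otherwise it is at most $|Y|A^{-q}$. There are two tasks per cell, so (10) gives

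$$F(w)\le4\kappa B+mA^{-q}\le4\kappa B+\frac1{2k2^qA}.$$

Comparison with (15) shows that at every step

$$\kappa\ge\kappa_0:=\frac{N_g}{8k2^qAB}>0.$$

Hence the process lists the set $R$ of some task. Let $X_1,\ldots,X_z$ be the options used on that task. Using $X_i$ replaces $\mu$ by at most $\mu(1-\kappa_0|X_i|)$. Before the last option the demand is an integer greater than $g/2$, so

$$\kappa_0\sum_{i<z}|X_i|\le\ln2m.$$

Put $a=\kappa_0|X_z|$. The final demand is at most $g/2$, and if $a\ge1$ it is at most $-(a-1)g/2$. By (13),

$$\mathrm{gain}(Q,R)\ge\frac g2\max\{1,a\},\qquad|R|\le\frac{\ln2m+a}{\kappa_0}.$$

In particular $R$ is nonempty. By (14), its gain per regulator is at least

$$\frac{g\kappa_0}{2(1+\ln2m)}\ge\frac{G(Q)}s.$$

Finally, $|X_z|\le AB$ and $N_g\ge1$, so $|R|\le(\ln2m)/\kappa_0+AB\le s$. □

The last lemma adapts the method of Chen (2020); see also Valiant (2015). It uses the theorem of Coppersmith (1982) in the following form. An $a\times b$ matrix and a $b\times c$ matrix, with integer entries of $O(\log ac)$ bits, can be multiplied in time $ac(\log ac)^{O(1)}$ if $b\le\min\{a,c\}^{1/6}$.

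*Lemma 5.* For every $\delta>0$ there is an $\varepsilon>0$ such that, for fixed $d\ge1$ and large $m$, any batch of $n^d$ queries of Section 4.3 can be answered deterministically in time $n^{d+1-\varepsilon}m^{O(1)}$.

**Proof:** Put $M=m^{q+1}$. Multiply the coefficients in (8) by $2M$ and round down. Up to this scaling and a factor of two, a score becomes an inner product $\langle\omega,\psi_v\rangle$. Here $\psi_v\in\{0,1\}^M$ depends only on $v$, and $\omega$ has integer entries in $[0,2M]$. Choose $\gamma=\min\{1,\delta/(2q+2)\}$, so that $2M^\gamma\le A$ for large $m$.

If $M>n^{0.1}$, exhaustive search is fast enough. Otherwise let $p\ge1$ be the largest integer with $M^p\le n^{0.1}$. By duplication, assume that there are exactly $n$ regulators. Divide them into $\lceil n/z\rceil$ groups of size at most $z=\lfloor M^{\gamma p}\rfloor$. Note that $n^{0.1\gamma}/(2M)\le z\le n^{0.1}$. For a group $\Gamma$,

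$$\sum_{v\in\Gamma}\langle\omega,\psi_v\rangle^p=\Big\langle\omega^{\otimes p},\sum_{v\in\Gamma}\psi_v^{\otimes p}\Big\rangle.$$

These sums, over all queries and groups, form one matrix product. Its inner dimension is $M^p\le(n/z)^{1/6}$, and its entries have $O(\log n)$ bits. It can be computed in time $(n^{d+1}/z)(\log n)^{O(1)}$.

For each query, scan the group with the largest sum. The best inner product in that group is at least $z^{-1/p}\ge M^{-\gamma}$ times the overall maximum. Allowing for the rounding, this answers the query. The scans take time $n^dzM^{O(1)}$, so any $\varepsilon<0.1\gamma$ suffices. □
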